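\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\PL}{\operatorname{PL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\IA}{\mathbb A}
\newcommand{\IC}{\mathbb C}
\newcommand{\ID}{\mathbb D}
\newcommand{\IR}{\mathbb R}
\newcommand{\IT}{\mathbb T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Stability of piecewise linear equivariant maps]{Stability of Piecewise Linear Equivariant Maps for Compact Groups}
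\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Aiello, an equivariant piecewise linear map between representations of a compact group is the sum of a linear intertwiner and a map between the subspaces fixed by the identity component. We extend this theorem to approximately equivariant maps. A map with $N$ pieces that is equivariant up to an error $\delta$ on the unit ball is uniformly within $CN^2\delta$ of such a sum. If the identity component rotates no invariant plane of the domain, the bound improves to $CN\log^2(2N)\,\delta$. The constant depends only on the representations. The exponents $2$ and $1$ are optimal whenever the identity component acts non-trivially on the domain and the codomain contains the trivial representation.
\end{abstract}

\maketitle

\section*{Introduction}

A feed-forward neural network with ReLU activation computes a piecewise linear map, and the number of pieces is a standard measure of its complexity. When a group acts on inputs and outputs, one would like this map to be equivariant. For groups of rotations this is often achieved only approximately, by imposing equivariance under a finite subgroup or by training on rotated data. We ask how non-linear such a map can be, given its number of pieces and its equivariance error.

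Exact equivariance is well understood. For finite groups, Gibson--Tubbenhauer--Williamson \cite{GTW} determined which pairs of irreducible representations admit a non-zero equivariant piecewise linear map, and Shayestehfar \cite{Sha} refined their criterion by degree. Pacini--Dong--Lepri--Santin \cite{PDLS} classified equivariant pointwise activations. The result closest to ours is the structure theorem of Aiello \cite{Aie}. Let $L$ and $K$ be orthogonal representations of a compact group $G$ with identity component $G^\circ$, and write $L=V\oplus W$ and $K=U\oplus Z$, where $V$ and $U$ are the subspaces fixed by $G^\circ$ and the sums are orthogonal. Aiello proved that every equivariant piecewise linear map $L\to K$ belongs to the space $\cS$ of maps
\[
v+w\longmapsto \psi(v)+Aw,
\]
with $\psi\colon V\to U$ equivariant and piecewise linear, and $A\colon W\to Z$ a linear intertwiner.

Approximate symmetry is commonly measured by comparing a map with its Haar average; see, e.g., \cite{BS,KOS}. That average is in general not piecewise linear, so the structure theorem does not apply to it. Approximation theory gives information about individual targets. A smooth non-affine function cannot be approximated with $N$ pieces at a rate better than $N^{-2}$, with a constant depending on the function \cite{Yar,SS,PV}. The ball of $\IR^d$ is approximated by polytopes with $N$ facets at the rate $N^{-2/(d-1)}$ \cite{Dud,BI}. In our problem there is no fixed target and no control on smoothness.

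We prove a quantitative form of the structure theorem. Call a two-dimensional $G^\circ$-invariant subspace of $L$ a \emph{rotation plane} if $G^\circ$ acts non-trivially on it. Let $F\colon L\to K$ have at most $N$ pieces and satisfy $|F(gx)-gF(x)|\le\delta$ for $g\in G$ and $|x|\le1$. Theorem~\ref{thm:main} states that, in the uniform norm on the unit ball,
\[
\dist(F,\cS)\le
\begin{cases}
CN^2\,\delta&\text{always},\\
CN\log^2(2N)\,\delta&\text{if $L$ has no rotation plane}.
\end{cases}
\]
Here $C$ depends only on $G$, $L$ and $K$. Nothing is assumed about the slopes of $F$ or the shapes of its pieces. The case $\delta=0$ is Aiello's theorem, which is not used in the proof. The second bound covers all representations of $SO(3)$, of $O(3)$, and of any compact group with semisimple identity component.

If $W\neq0$ and $K$ contains the trivial representation, we show that a factor of order $N^2$ is necessary when $L$ has a rotation plane, and that a factor of order $N$ is necessary otherwise. The optimal exponent is thus determined for every such $G$, $L$ and $K$. We do not know whether the logarithmic factor can be removed. As applications we obtain a stable Schur lemma and lower bounds for the piecewise linear approximation of arbitrary continuous equivariant maps.

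The proof rests on the observation that an equivariant affine map commutes with the whole affine hull of the group. A piece on which $F$ is far from such a map can occupy only a small part of a typical orbit. As we move along a segment in the affine hull, we may switch between points of an orbit at cost $\delta$, and so avoid the worst pieces. This shows that $F$ is nearly compatible with the projections in the affine hull. What remains is the case of a circle acting by scalars, which we treat with the Cauchy--Pompeiu formula.

\section{Preliminaries and notation}

We fix our conventions on representations and on piecewise linear maps, and then recall two facts from analysis.

\subsection{Group representations}
Let $G$ be a compact group and let $L$, $K$ be finite-dimensional continuous real representations with invariant inner products. We put
\[
V:=L^{G^\circ},\qquad W:=V^\perp,\qquad U:=K^{G^\circ},\qquad Z:=U^\perp .
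\]
These subspaces are $G$-invariant because $G^\circ$ is normal. The orthogonal projection onto a subspace $M$ is denoted by $\pr_M$. Haar measures have total mass one.

The image of $G$ in $O(L)\times O(K)$ is a compact Lie group whose identity component is the image of $G^\circ$ \cite[Lemma~9.18]{HM}. We therefore assume that $G$ is a closed subgroup of $O(L)\times O(K)$. In particular, $G/G^\circ$ is finite.

We use two standard facts about a compact connected Lie group. Its commutator subgroup is closed, connected and semisimple, and the quotient is a torus. Its Lie algebra has a basis of elements $\xi$ with $\exp(2\pi\xi)=1$, since it is a union of Lie algebras of tori.

\subsection{Piecewise linear maps}
We write $F\in\PL_N(L,K)$, and say that $F$ has at most $N$ pieces, if $L$ is covered by $N$ closed convex polyhedra on each of which $F$ is affine. Pieces may be empty or of lower dimension. Such a map is Lipschitz. Composing it on either side with an affine map, or adding an affine map to it, does not increase the number of pieces. The equivariant piecewise linear maps form the space $\Hom^{\mathrm{pl}}_G(L,K)$, and we set
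\[
\cS:=\{v+w\mapsto\psi(v)+Aw:\ \psi\in\Hom_G^{\mathrm{pl}}(V,U),\ A\in\Hom_G(W,Z)\}.
\]
Let $B$ be the closed unit ball of $L$. Distances between maps refer to $\|F\|:=\sup_B|F|$. The \emph{defect} of $F$ is
\[
\df(F):=\sup_{g\in G,\ x\in B}|F(gx)-gF(x)|.
\]

\subsection{Two facts from analysis}
The measure of a set $E$ is denoted by $|E|$. The classical sublevel set estimate says that if a smooth real function satisfies $|\varphi^{(k)}|\ge\alpha>0$ on an interval, then $|\varphi|\le\delta$ on a subset of measure at most $C_k(\delta/\alpha)^{1/k}$; see \cite{CCW}. If $\varphi$ is a trigonometric polynomial of degree at most $d$, then $\{|\varphi^{(k)}|\ge\alpha\}$ meets $[0,2\pi]$ in $O(d)$ intervals. Hence
\begin{equation}\label{eq:sublevel}
\bigl|\{\theta\in[0,2\pi]:|\varphi(\theta)|\le\delta,\ |\varphi^{(k)}(\theta)|\ge\alpha\}\bigr|\le C_{d,k}(\delta/\alpha)^{1/k}.
\end{equation}

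Let $\ID\subset\IC$ be the closed unit disc and $\IT$ its boundary. For a Lipschitz function $u\colon\ID\to\IC$ and $|z|<1$, the Cauchy--Pompeiu formula reads
\begin{equation}\label{eq:CP}
u(z)=\int_\IT\frac{u(\omega)}{1-\bar\omega z}\,d\omega-\frac1\pi\int_\ID\frac{\bar\partial u(\zeta)}{\zeta-z}\,d^2\zeta ,
\end{equation}
where $d\omega$ is Haar measure and $d^2\zeta$ is area. We combine it with the elementary bounds
\begin{equation}\label{eq:potentials}
\begin{aligned}
\int_{r\ID}\frac{d^2\zeta}{|\zeta-a|}&\le2\pi r,\\
\int_{r\ID}\frac{d^2\zeta}{|\zeta-a|\,|\zeta-z|}&\le C\Bigl(1+\log^+\frac r{|z-a|}\Bigr).
\end{aligned}
\end{equation}

\section{Main results}

Our starting point is the description of exactly equivariant maps.

\begin{theorem}[{\cite[Theorem~2.5]{Aie}}]\label{thm:Aiello}
One has $\Hom_G^{\mathrm{pl}}(L,K)=\cS$.
\end{theorem}

Aiello's proof uses the action of $G$ on the finite set of hyperplanes along which an equivariant map fails to be differentiable. An arbitrarily small defect destroys this action. Moreover, any estimate of $\dist(F,\cS)$ by $\df(F)$ has to depend on the number of pieces.

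\begin{example}\label{ex:circle}
As in \cite[Example~2.2]{Aie}, let $\omega\in\IT$ act on $L=\IC$ by $\omega$ and on $K=\IC$ by $\omega^2$, so that $\cS=0$. For $N\ge3$, divide $L$ into $N$ equal sectors. Let $F$ be real-linear on each sector and agree on its boundary with the equivariant map $z\mapsto z^2/|z|$. On each of the $N$ arcs of $\IT$, the difference $d(\theta)$ of the two maps vanishes at the endpoints and satisfies $|d''+d|=3$. Thus $d=O(N^{-2})$. It follows that $\df(F)=O(N^{-2})$, whereas $\dist(F,\cS)\ge1$.
\end{example}

\smallskip
\noindent\textbf{Notations.}
We distinguish two cases.
\begin{enumerate}
\item[(I)] If $L$ has a rotation plane, put $H:=G^\circ$ and $\Lambda(N):=N^2$.
\item[(II)] Otherwise, put $H:=[G^\circ,G^\circ]$ and $\Lambda(N):=N\log^2(2N)$.
\end{enumerate}
In both cases $L^H=V$. Indeed, in case (II) the space $L^H$ is a representation of the torus $G^\circ/H$, hence a sum of $V$ and of rotation planes. Until Theorem~\ref{thm:main} we assume that $H\ne\{1\}$. We fix a basis $(\xi_j)$ of its Lie algebra $\mathfrak h$ with $\exp(2\pi\xi_j)=1$. The letters $C$ and $c$ denote positive constants depending only on $G$, $L$, $K$ and this basis.

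Let $\cR$ be the affine hull of $H$ in $\operatorname{End}(L)\oplus\operatorname{End}(K)$, with the Hilbert--Schmidt metric. It is closed under products. It contains $e_0:=\int_Hh\,dh$, the orthogonal projection onto $L^H\oplus K^H$, and $ae_0=e_0a=e_0$ for all $a\in\cR$. The group $H$ acts isometrically on $\cR$ by left multiplication, and $e_0$ is its only fixed point. Thus $R:=\cR-e_0$ is a non-zero orthogonal representation with $R^H=0$; in particular $\dim R\ge2$. Let $\cR_1\supset H$ be the compact convex set of elements of $\cR$ of operator norm at most one.

The group $H$ acts on affine maps $\lambda$ from $L$, or from $\cR$, to $K$ by $(h\cdot\lambda)(x)=h\lambda(h^{-1}x)$. We denote the average by $\bar\lambda$ and the derived action of $\xi\in\mathfrak h$ by $\partial_\xi$, and we put
\[
|\nabla^k\lambda(x)|:=\max_j|\partial_{\xi_j}^k\lambda(x)|,\qquad k=1,2.
\]
If $\ell\colon L\to K$ is affine, then $\bar\ell$ is equivariant and preserves affine combinations, so
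\begin{equation}\label{eq:hull}
\bar\ell(ax)=a\,\bar\ell(x)\qquad(a\in\cR,\ x\in L).
\end{equation}

Finally, fix $F\in\PL_N(L,K)$ and a number $\delta>\df(F)$. Let $P_1,\dots,P_N$ be the pieces of $F$, and let $\ell_i\colon L\to K$ be an affine map equal to $F$ on $P_i$.

\smallskip
We first discard a part of each piece. Let $x\in B$ and $h_\theta=\exp(\theta\xi_j)$. The map $\theta\mapsto h_\theta^{-1}\ell_i(h_\theta x)-F(x)$ is a trigonometric polynomial of degree at most $C$. Its norm is at most $\delta$ when $h_\theta x\in P_i$, and its $k$-th derivative has norm $|\partial^k_{\xi_j}\ell_i(h_\theta x)|$. Applying \eqref{eq:sublevel} to its coordinates gives, for $k=1,2$,
\begin{equation}\label{eq:circle}
\bigl|\{\theta\in[0,2\pi]:h_\theta x\in P_i,\ |\partial_{\xi_j}^k\ell_i(h_\theta x)|\ge\alpha\}\bigr|\le C(\delta/\alpha)^{1/k}.
\end{equation}
Integrating over $x$ and summing over $j$, we find that every $H$-invariant probability measure $\nu$ on $B$ satisfies
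\begin{equation}\label{eq:invariant}
\nu\bigl(P_i\cap\{|\nabla^k\ell_i|\ge\alpha\}\bigr)\le C(\delta/\alpha)^{1/k}.
\end{equation}
Define the compact convex sets
\[
P_i^*:=\{y\in P_i\cap B:\ |\nabla^k\ell_i(y)|\le(C_0N)^k\delta\ \text{ for }k=1,2\}.
\]
We choose the constant $C_0\ge1$ so large that \eqref{eq:invariant} gives $\nu(P_i\setminus P_i^*)\le1/(2N)$. Then
\begin{equation}\label{eq:half}
\bigl|\{h\in H:hx\in P_1^*\cup\dots\cup P_N^*\}\bigr|\ge\tfrac12\qquad\text{for every }x\in B.
\end{equation}

The next two lemmas show that $P_i^*$ is small when $\ell_i$ is far from $\bar\ell_i$.

\begin{lemma}\label{lem:transversal}
Let $\lambda\colon\cR\to K$ be affine with $s:=\max_{\cR_1}|\lambda-\bar\lambda|>0$. For $\alpha>0$ let $X_\alpha:=\{a\in\cR_1:|\nabla^1\lambda(a)|\le\alpha\}$.
\begin{enumerate}
\item The set $X_\alpha$ lies within distance $C\alpha/s$ of an affine hyperplane of $\cR$.
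\item The set $X_\alpha\cap\{|\nabla^2\lambda|\le\alpha\}$ lies within distance $C\alpha/s$ of an affine subspace of codimension two.
\item In case \textup{(II)}, the conclusion of \textup{(2)} holds for $X_\alpha$ itself.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\bar\lambda=0$ and $s=1$. Such maps $\lambda$ form a compact set. Let $T_\lambda$ be the affine map $(\partial_{\xi_j}\lambda)_j$ for (1) and (3), and $(\partial_{\xi_j}\lambda,\partial_{\xi_j}^2\lambda)_j$ for (2). Let $p=1$ for (1), and $p=2$ otherwise. We claim that if $T_\lambda$ has a zero, then its linear part has rank at least $p$.

The claim implies the lemma. Indeed, the sum of $\min_{\cR_1}|T_\lambda|$ and of the $p$-th singular value of the linear part is then a positive continuous function of $\lambda$. So one of the two terms is at least $c$. If it is the first, the set in question is empty unless $\alpha$ is bounded below, and then the assertion is trivial. If it is the second, the projection of the set onto the first $p$ singular directions has diameter at most $C\alpha$.

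We prove the claim. Since $H$ is connected and $\lambda\neq\bar\lambda$, the maps $\partial_{\xi_j}\lambda$ are not all zero. So if $T_\lambda$ has a zero, its rank is positive. Suppose that $p=2$ and the rank is one. The zero set is then a hyperplane $\Pi=\{\mu=0\}$, where $\mu$ is an affine function with gradient $0\neq n\in R$. Hence $\partial_\xi\lambda=\mu\,y(\xi)$ for a non-zero linear map $y\colon\mathfrak h\to K$. Differentiating once more gives
\begin{equation}\label{eq:second}
\partial_\zeta\partial_\xi\lambda(a)=\langle\zeta n,a-e_0\rangle\,y(\xi)\qquad(a\in\Pi,\ \xi,\zeta\in\mathfrak h).
\end{equation}
This is symmetric in $\xi$ and $\zeta$, because $\partial_{[\zeta,\xi]}\lambda$ vanishes on $\Pi$. The vectors $\xi n$ and $\zeta n$ are orthogonal to $n$, hence parallel to $\Pi$. Therefore $y(\xi)\otimes\zeta n=y(\zeta)\otimes\xi n$. Choosing $j$ with $y(\xi_j)\ne0$, we obtain $\mathfrak hn\subseteq\IR\,\xi_jn$.

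In (2), $\partial_{\xi_j}^2\lambda$ vanishes on $\Pi$, so \eqref{eq:second} gives $\xi_jn=0$. In (3), the stabiliser $\mathfrak k$ of $n$ has codimension at most one in $\mathfrak h$. If the codimension were one, $\mathfrak k$ would act by skew-symmetric operators on the line $\mathfrak k^\perp$, taken for an invariant inner product. That line would then be central, which is impossible as $\mathfrak h$ is semisimple. In both cases $\mathfrak hn=0$, contradicting $R^H=0$.
\end{proof}

For $x\in B$ put $s_i(x):=\max_{a\in\cR_1}|(\ell_i-\bar\ell_i)(ax)|$. For $\sigma>0$ put
\[
\phi(\sigma):=
\begin{cases}
\min\{(\delta/\sigma)^{1/2},\ N^3\delta^2/\sigma^2\}&\text{in case (I)},\\
\min\{1,\ \delta\log(2N)/\sigma,\ N^3\delta^2/\sigma^2\}&\text{in case (II)}.
\end{cases}
\]
This function is non-increasing. Splitting its integral at $N^2\delta$ in case (I), and at $\delta$ and $N^3\delta$ in case (II), we get
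\begin{equation}\label{eq:integral}
N\int_0^\infty\phi(\sigma)\,d\sigma\le C\Lambda(N)\delta .
\end{equation}

\begin{lemma}\label{lem:piece}
Let $x\in B$ with $s:=s_i(x)>0$, and let $\Omega\subset\cR_1$ be a ball of $\cR$ of radius $r>0$. If $h\in H$ and $b\in\Omega$ are independent and uniformly distributed, then $hbx\in P_i^*$ with probability at most $C\phi(rs)$.
\end{lemma}

\begin{proof}
Put $\sigma=rs$ and $E=\{a\in\cR_1:ax\in P_i^*\}$. The law $\nu$ of $hb$ is $H$-invariant, and it is an average of uniform measures on balls of radius $r$. We apply Lemma~\ref{lem:transversal} to $\lambda(a)=\ell_i(ax)$, noting that $\bar\lambda(a)=\bar\ell_i(ax)$ and $\partial_\xi^k\lambda(a)=\partial_\xi^k\ell_i(ax)$.

Part (1) of that lemma and \eqref{eq:invariant} give
\[
\nu(X_\alpha)\le C\alpha/\sigma,\qquad \nu(E\setminus X_\alpha)\le C\delta/\alpha .
\]
Taking $\alpha=(\delta\sigma)^{1/2}$ yields $\nu(E)\le C(\delta/\sigma)^{1/2}$.

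By parts (1) and (2), $E$ lies within $CN\delta/s$ of a hyperplane and within $CN^2\delta/s$ of a subspace of codimension two. The latter is contained in a hyperplane perpendicular to the former. Hence $\nu(E)\le CN^3\delta^2/\sigma^2$. This settles case (I).

In case (II) it remains to prove that $\nu(E)\le C\delta\log(2N)/\sigma$. For a given $j$ let $h_\theta=\exp(\theta\xi_j)$ and $Y_{\alpha,j}=\bigcup_\theta h_\theta X_\alpha$. We claim that
\begin{equation}\label{eq:sweep}
\nu(Y_{\alpha,j})\le C\alpha/\sigma .
\end{equation}
We may assume that $\varepsilon:=\alpha/\sigma\le1$. By part (3), there is an affine map $\beta\colon\cR\to\IR^2$, whose linear part $\beta_0$ has orthonormal rows, such that $|\beta|\le C\varepsilon r$ on $X_\alpha$. Consider a ball $\{a_0+rz:z\in R,\ |z|\le1\}$ and put $\gamma(\theta)=\beta(h_\theta a_0)/r$. If $h_\theta(a_0+rz)\in X_\alpha$, then
\begin{equation}\label{eq:tube}
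|\gamma(\theta)+\beta_0(h_\theta z)|\le C\varepsilon ,
\end{equation}
so $\gamma(\theta)$ lies in a fixed square. The coordinates of $\gamma$ are trigonometric polynomials of bounded degree, so $[0,2\pi]$ splits into at most $C$ intervals on which both are monotone. Consequently the set of $\theta$ with $\gamma(\theta)$ in the square is covered by $C/\varepsilon$ intervals on each of which $\theta$ and $\gamma(\theta)$ vary by at most $\varepsilon$. On each of them we may freeze $\theta$ in \eqref{eq:tube}, at the price of enlarging $C$. The frozen inequality holds for a proportion at most $C\varepsilon^2$ of the points $z$. This proves \eqref{eq:sweep}.

A circle $\{h_\theta a\}$ meets $X_\alpha$ only if $a\in Y_{\alpha,j}$. Thus \eqref{eq:circle} with $k=1$ and the invariance of $\nu$ give
\[
\nu\bigl(E\cap X_\alpha\setminus X_{\alpha/2}\bigr)\le\sum_j\frac{C\delta}\alpha\,\nu(Y_{\alpha,j})\le\frac{C\delta}\sigma .
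\]
Since $E\subseteq X_{C_0N\delta}$ and $\nu(X_\delta)\le C\delta/\sigma$, summing over $\alpha=2\delta,4\delta,\dots$ up to $2C_0N\delta$ completes the proof.
\end{proof}

The following lemma allows us to ignore what happens outside the sets $P_i^*$.

\begin{lemma}\label{lem:switch}
Let $\Psi\colon H\times[0,1]\to K$ be continuous and uniformly Lipschitz in the second variable, with $|\Psi(h,t)-\Psi(1,t)|\le\eta$ for all $h$ and $t$. Let $E_1,\dots,E_N\subseteq H\times[0,1]$ be closed sets such that
\begin{enumerate}
\item for all $h$ and $i$, the set $\{t:(h,t)\in E_i\}$ is a possibly empty interval on which $\Psi(h,\cdot)$ is $\sigma_i$-Lipschitz;
\item for all $t$, the set $H_t:=\{h:(h,t)\in\bigcup_iE_i\}$ has measure at least $1/2$.
\end{enumerate}
Then $|\Psi(1,1)-\Psi(1,0)|\le10N\eta+2\sum_i\sigma_i|E_i|$.
\end{lemma}

\begin{proof}
Let $\chi_t=\mathbf 1_{H_t}/|H_t|\le2$ and $M(t)=\int_H\chi_t(h)\Psi(h,t)\,dh$. Then $|M(t)-\Psi(1,t)|\le\eta$, and
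\begin{align*}
M(t')-M(t)={}&\int_H\chi_t(h)\bigl(\Psi(h,t')-\Psi(h,t)\bigr)\,dh\\
&+\int_H(\chi_{t'}-\chi_t)(h)\bigl(\Psi(h,t')-\Psi(1,t')\bigr)\,dh .
\end{align*}
We sum this over consecutive points $t<t'$ of a partition of $[0,1]$. The second integral has norm at most $4\eta|H_t\triangle H_{t'}|$. Each $h$ enters or leaves $H_t$ at most $2N$ times, so these terms contribute at most $8N\eta$. For given $h$ and $i$, at most one step of the partition starts inside the interval in (1) and ends outside it. So the first integrals contribute at most $2\sum_i\sigma_i|E_i|$, plus an error that tends to zero with the mesh.
\end{proof}

We now come to the central estimate. Already its case $e=e_0$ gives the upper bound for invariant functions.

\begin{lemma}\label{lem:projection}
For every orthogonal projection $e\in\cR$ and every $x\in B$,
\[
|eF(x)-eF(ex)|\le C\Lambda(N)\delta .
\]
\end{lemma}

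\begin{proof}
Let $\Omega$ be the ball of $\cR$ with centre $(1+e_0)/2$ and radius $1/4$, and let $\mathbb E$ denote the average over $b\in\Omega$. For $t\in[0,1]$ put
\[
b_t:=(1-t)1+tb=e_0+(1-t/2)(1-e_0)+tz ,
\]
where $z=b-(1+e_0)/2$. Since $e_0z=ze_0=0$ and $z$ has operator norm at most $1/4$, we have $b_t\in\cR_1$, and $b_t$ has an inverse of operator norm at most $4$. Write $\ell_i^0=\ell_i-\bar\ell_i$.

We apply Lemma~\ref{lem:switch} twice, for fixed $b$ and with $\eta=4\delta$. Each time the sections of $E_i$ are intervals because $P_i^*$ is convex, and condition (2) is \eqref{eq:half}.

First take
\[
\Psi(h,t)=(hb_t)^{-1}F(hb_tx),\qquad E_i=\{(h,t):hb_tx\in P_i^*\}.
\]
By \eqref{eq:hull}, on $E_i$ we have $\Psi=\bar\ell_i(x)+(hb_t)^{-1}\ell_i^0(hb_tx)$. The map $t\mapsto\ell_i^0(hb_tx)$ is affine and bounded by $s_i(x)$ on $[0,1]$. So we may take $\sigma_i=Cs_i(x)$, and indices with $s_i(x)=0$ contribute nothing. When $b$ is uniform in $\Omega$, the element $b_t$ is uniform in a ball of radius $t/4$. Lemma~\ref{lem:piece} and \eqref{eq:integral} give
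\begin{equation}\label{eq:first}
\begin{aligned}
\mathbb E\,|b^{-1}F(bx)-F(x)|&\le CN\delta+C\sum_i\int_0^1s_i(x)\,\phi\bigl(ts_i(x)/4\bigr)\,dt\\
&\le C\Lambda(N)\delta .
\end{aligned}
\end{equation}

Next put $x_t=ex+t(x-ex)\in B$ and take
\[
\Psi(h,t)=e(hb)^{-1}F(hbx_t),\qquad E_i=\{(h,t):hbx_t\in P_i^*\}.
\]
Since $ex_t=ex$, on $E_i$ we have $\Psi=\bar\ell_i(ex)+e(hb)^{-1}\ell_i^0(hbx_t)$. So we may take $\sigma_i=4\tau_i$, where $\tau_i=\max_{a\in\cR_1}|\ell_i^0(ax)-\ell_i^0(aex)|$. As $\cR_1e\subseteq\cR_1$,
\[
t\tau_i=\max_{a\in\cR_1}|\ell_i^0(ax_t)-\ell_i^0(aex_t)|\le2s_i(x_t).
\]
Lemma~\ref{lem:piece}, applied to $x_t$ and $\Omega$, now gives
\begin{align*}
\mathbb E\,|eb^{-1}F(bx)-eb^{-1}F(bex)|&\le CN\delta+C\sum_i\int_0^1\tau_i\,\phi(t\tau_i/8)\,dt\\
&\le C\Lambda(N)\delta .
\end{align*}
Combining this with \eqref{eq:first} at $x$ and at $ex$ proves the lemma.
\end{proof}

The next three lemmas concern the circle acting by scalars, and $\delta$ may be any positive number. We put $\IA:=\{q\in\IC:1/2\le|q|\le1\}$ and $\IA_k:=2^{-k}\IA$ for $k\geq0$. The \emph{oscillation} of a function on a set is the diameter of its image.

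\begin{lemma}\label{lem:disc}
Let $f\in\PL_N(\IC,\IC)$ satisfy $|f(\omega q)-\omega f(q)|\le\delta$ for $\omega\in\IT$ and $q\in\ID$. Let $Q_i$ be the intersection of the $i$-th piece with $\ID$, and write $f(q)=b_i+a_iq+c_i\bar q$ on $Q_i$. Then:
\begin{enumerate}
\item $(|b_i|+|c_i|)\,|Q_i|\le C\delta$.
\item If $n$ pieces meet $\IA$, the oscillation of $f(q)/q$ on $\IA$ is at most $Cn\delta$.
\item $|f(q)-qf(1)|\le CN\delta$ for $q\in\ID$.
\item If $|f|\le D$ on $\ID$ and $0\le\eta\le1/(4N^2)$, the oscillation of $f(q)/q$ on $\{1/2-\eta\le|q|\le1/2\}$ is at most $C\delta+CN^2\eta D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We may assume that $Q_i$ has interior points. Let $d\le2$ be its diameter, and let a largest inscribed disc have centre $q_0$ and radius $\rho$. The area of a convex body is at most its inradius times its perimeter, so $|Q_i|\le\pi\rho d$. Choose $\omega\in\IT$ with $|\omega-1|=\rho/2$. For $q\in Q':=(q_0+Q_i)/2$, both $q$ and $\omega q$ lie in $Q_i$. Hence
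\[
\delta\ge|\bar\omega f(\omega q)-f(q)|=\tfrac\rho2\,|b_i+c_i(1+\bar\omega)\bar q| .
\]
Since $|1+\bar\omega|\ge1$ and $Q'$ has diameter $d/2$, we obtain $|c_i|\le8\delta/(\rho d)$, and then $|b_i|\le C\delta/(\rho d)$.

(2) On $Q_i$ the radial derivative of $f(q)/q$ has modulus $|b_i|/|q|^2$. The mean of $f(q)/q$ over the circle $|q|=r$ therefore varies by at most $C\sum_i|b_i|\,|Q_i\cap\IA|\le Cn\delta$ for $1/2\le r\le1$. On each of these circles the oscillation is at most $2\delta$.

(3) Applying (2) to $q\mapsto f(2^{-k}q)$ shows that $f(q)/q$ has oscillation at most $C2^kN\delta$ on $\IA_k$. Summing, we get $|f(q)/q-f(1)|\le C2^{k+1}N\delta$ on $\IA_k$. Now multiply by $|q|\le2^{-k}$, and use continuity at $0$.

(4) Among $N+1$ equally spaced points of the circle $|q|=1/2$, two lie in the same piece. Call them $q'$ and $q''$; then $|q'-q''|\ge1/N$. The point $q_t=q'+t(q''-q')$ satisfies $|q_t|^2=1/4-t(1-t)|q'-q''|^2$. So for $0\le t\le2N^2\eta$ it meets every circle of radius between $1/2-\eta$ and $1/2$. At these meeting points $|f(q_t)/q_t-f(q')/q'|\le CtD$, because $f$ is affine on the chord. On each of these circles the oscillation is at most $4\delta$.
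\end{proof}

In two variables we obtain an approximate mean value property.

\begin{lemma}\label{lem:mean}
Let $f\in\PL_N(\IC^2,\IC)$ satisfy $|f(p)|\le D$ and $|f(\omega p)-\omega f(p)|\le\delta$ for $p\in\ID^2$ and $\omega\in\IT$. Then
\[
\Bigl|f(1,0)-\int_\IT f(1,\omega)\,d\omega\Bigr|\le CN\delta\log(2N+D/\delta).
\]
\end{lemma}

\begin{proof}
In this proof $P_i$ denotes the $i$-th piece of $f$. For $z\in\ID$, Lemma~\ref{lem:disc} applies to $q\mapsto f(q,qz)$, with pieces $Q_i(z)=\{q\in\ID:(q,qz)\in P_i\}$. Let $u(z)$ be the mean of $f(q,qz)/q$ over $q\in\IA$, and let $\alpha_k$ be the mean of $u$ over the circle $|z|=2^{-k}$. The function $u$ is Lipschitz, $|u|\le2D$, and $|u(z)-f(1,z)|\le CN\delta$ by Lemma~\ref{lem:disc}(2). Since $\alpha_k\to u(0)$, it suffices to bound $|\alpha_k-\alpha_0|$ uniformly in $k$. Put
\begin{gather*}
S_i=\{z\in\ID:Q_i(z)\cap\IA\ne\emptyset\},\qquad J_i=\{k\ge0:S_i\cap\IA_k\neq\emptyset\},\\
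m_k=\sum_i\sum_{l\in J_i}2^{-|k-l|}.
\end{gather*}
Note that $m_k\ge\#\{i:k\in J_i\}\ge1$.

\emph{Step 1: a single scale.} Let $c_i$ and $c_i'$ be the coefficients of $\bar p_1$ and $\bar p_2$ in the affine expression of $f(p_1,p_2)$ on $P_i$. Differentiating under the integral gives $|\bar\partial u(z)|\le C\sum_i|c_i'|\,|Q_i(z)\cap\IA|$ almost everywhere. Lemma~\ref{lem:disc}(1) gives $|c_i+c_i'\bar z|\,|Q_i(z)|\le C\delta$. With $\zeta_i=-\overline{c_i/c_i'}$, or $\zeta_i=0$ if $c_i'=0$, we conclude that
\begin{equation}\label{eq:dbar}
|\bar\partial u(z)|\le C\delta\sum_i\frac{\mathbf 1_{S_i}(z)}{|z-\zeta_i|}.
\end{equation}
Averaging \eqref{eq:CP} over a circle gives
\[
\alpha_k=\alpha_0-\frac1\pi\int_{2^{-k}<|\zeta|<1}\frac{\bar\partial u(\zeta)}\zeta\,d^2\zeta .
\]
Hence, by \eqref{eq:dbar} and \eqref{eq:potentials},
\begin{equation}\label{eq:adjacent}
|\alpha_{k+1}-\alpha_k|\le C\delta m_k .
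\end{equation}
For $k\ge1$ and $z\in\IA_k$, subtracting the formula for $\alpha_k$ from \eqref{eq:CP} yields
\[
|u(z)-\alpha_k|\le CD2^{-k}+C\delta\sum_i\sum_{l\in J_i}\int_{\IA_l}\frac{\min\{1,2^{l-k}\}\,d^2\zeta}{|\zeta-\zeta_i|\,|\zeta-z|}.
\]
If $|l-k|\ge2$, then $|\zeta-z|\ge\frac14\max\{2^{-k},2^{-l}\}$, so the integral is at most $C2^{-|k-l|}$ by \eqref{eq:potentials}. If $|l-k|\le1$, it is at most
\[
C\Bigl(1+\log^+\frac{2^{-k}}{\bigl||z|-|\zeta_i|\bigr|}\Bigr),
\]
a function of $|z|$ whose mean over $[2^{-k-1},2^{-k}]$ is at most $C$. So there is a radius $r_k$ in this interval such that
\begin{equation}\label{eq:goodcircle}
|u(z)-\alpha_k|\le CD2^{-k}+C\delta m_k\qquad\text{whenever }|z|=r_k .
\end{equation}

\emph{Step 2: a piece that meets many scales gives a shortcut.} Let $j$ be the least integer with $2^j\ge64N^2(1+D/\delta)$. For $J_i\ne\emptyset$ put $I_i=\{k:\min J_i+j\le k<\sup J_i\}$. We claim that
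\begin{equation}\label{eq:shortcut}
|\alpha_k-\alpha_{k'}|\le C\delta(m_k+m_{k'})\qquad(k,k'\in I_i).
\end{equation}
Let $l_1=\min J_i$, and choose $l_0\in J_i$ larger than $k$ and $k'$. For $t=0,1$ choose $p(t)=(q_t,q_tz_t)\in P_i$ with $q_t\in\IA$ and $z_t\in\IA_{l_t}$. Extend $p$ affinely to $[0,1]$, and put $t_0=2^{3-j}$. For $0\le t\le t_0$ we can write $p(t)=(q_t,q_tz_t)$ with $1/2-2t_0\le|q_t|\le1$. Moreover,
\[
|z_0|\le2^{-l_0}\le r_k,\qquad|z_{t_0}|\ge t_02^{-l_1-2}-2^{-l_0}\ge2^{-l_1-j}\ge r_k .
\]
Choose $t\le t_0$ with $|z_t|=r_k$. Since $f\circ p$ is affine and bounded by $D$,
\[
|f(p(t))/q_t-f(p(0))/q_0|\le Ct_0D\le C\delta .
\]
Parts (2) and (4) of Lemma~\ref{lem:disc}, applied to $q\mapsto f(q,qz_t)$ with $\eta=2t_0$, give
\[
|f(p(t))/q_t-u(z_t)|\le C\delta m_k .
\]
Since $D2^{-k}\le\delta$, these bounds and \eqref{eq:goodcircle} show that $|\alpha_k-f(p(0))/q_0|\le C\delta m_k$. The same holds for $k'$, with the same point $p(0)$. This proves \eqref{eq:shortcut}.

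\emph{Step 3: summation.} Given $k$, choose a shortest sequence $0=k_0<\dots<k_s=k$ in which any two consecutive terms differ by one or lie in a common $I_i$. By \eqref{eq:adjacent} and \eqref{eq:shortcut},
\[
|\alpha_k-\alpha_0|\le C\delta\sum_\nu m_{k_\nu}=C\delta\sum_i\sum_\nu\sum_{l\in J_i}2^{-|k_\nu-l|}.
\]
By minimality, each $I_i$ contains at most two terms of the sequence. So at most $j+3$ terms lie in $[\min J_i,\sup J_i]$, and each contributes at most $3$ to the sum for the index $i$. The other terms together contribute at most $4$. Hence $|\alpha_k-\alpha_0|\le CNj\delta$, as required.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $E$ be a complex Hilbert space of dimension $n\le\dim L$. Suppose that $f\in\PL_N(V\oplus E,\IC)$ satisfies $|f(v+\omega w)-\omega f(v+w)|\le\delta$ for $\omega\in\IT$ and $|v+w|\le1$. Then there is a linear form $A$ on $E$ such that
\[
|f(v+w)-Aw|\le CN\log(2N)\,\delta\qquad\text{for }|v+w|\le1 .
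\]
\end{lemma}

\begin{proof}
If $E=0$, take $\omega=-1$. Assume that $E\ne0$.

We first remove the dependence on $v$. Fix $v+w$ in the unit ball. For $t\in[0,1]$, Lemma~\ref{lem:disc} applies to $q\mapsto f(tv+qw)$, with pieces $Q_i(t)$ and constant terms of the form $b_i+tb_i'$. Between $t=0$ and $t=1$, the mean of $f(tv+qw)/q$ over $\IA$ changes by at most $C\sum_i|b_i'|\int_0^1|Q_i(t)|\,dt$.

Let $I$ be the interval on which $Q_i(t)\neq\emptyset$. One endpoint $t^*$ of the middle half of $I$ satisfies $|b_i+t^*b_i'|\ge|b_i'|\,|I|/4$. By convexity, $Q_i(t^*)$ contains a translate of $\frac14Q_i(t)$ for every $t\in I$. Lemma~\ref{lem:disc}(1) therefore gives
\[
|b_i'|\int_0^1|Q_i(t)|\,dt\le64\,|b_i+t^*b_i'|\,|Q_i(t^*)|\le C\delta .
\]
Together with Lemma~\ref{lem:disc}(2), this shows that $|f(v+w)-f(w)|\le CN\delta$.

Now define $Ax=n\int f(y)\langle x,y\rangle\,dy$, where $dy$ is the uniform probability measure on the unit sphere of $E$ and the inner product is linear in $x$. This formula reproduces complex-linear forms. Replacing $f$ by $f-A$, we may thus assume that $A=0$. Let $D$ be the maximum of $|f|$ on the unit ball of $E$, and put $\varepsilon=N\delta\log(2N+D/\delta)$.

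Fix a unit vector $x$, and write $y=qx+w$ with $w\perp x$. The measure $dy$ is invariant under $w\mapsto\omega w$. Apply Lemma~\ref{lem:mean} to $(p_1,p_2)\mapsto f(p_1qx+p_2w)$, and then Lemma~\ref{lem:disc}(3). This gives
\begin{align*}
0=Ax&=n\int\bar q\int_\IT f(qx+\omega w)\,d\omega\,dy\\
&=nf(x)\int|q|^2\,dy+O(\varepsilon)=f(x)+O(\varepsilon).
\end{align*}
Lemma~\ref{lem:disc}(3) extends this bound from the sphere to the ball, so $D\le C\varepsilon$. Thus $X=D/(N\delta)$ satisfies $X\le C\log N+C\log(2+X)$, whence $X\le C\log(2N)$.
\end{proof}

We can now prove the stable form of Theorem~\ref{thm:Aiello}. Recall that $\Lambda(N)=N^2$ if $L$ has a rotation plane, and $\Lambda(N)=N\log^2(2N)$ otherwise.

\begin{theorem}\label{thm:main}
Let $L$ and $K$ be representations of a compact group $G$. There is a constant $C=C(G,L,K)$ with the following properties.
\begin{enumerate}
\item For every $N\ge1$ and every $F\in\PL_N(L,K)$,
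\[
\dist(F,\cS)\le C\Lambda(N)\df(F).
\]
\item Suppose that $W\neq0$ and $K^G\ne0$. Let $\kappa=2$ if $L$ has a rotation plane, and $\kappa=1$ otherwise. For every $N\ge C$ there is $F\in\PL_N(L,K)$ with
\[
\dist(F,\cS)\ge C^{-1}N^\kappa\df(F)>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $\delta>\df(F)$. We first find a linear map $A_0\colon W\to K$ such that $F_1(v+w):=e_0F(v)+A_0w$ satisfies
\begin{equation}\label{eq:F1}
\|F-F_1\|\le C\Lambda(N)\delta .
\end{equation}
If $H$ is trivial, then $V=L$, $e_0=1$ and $F_1=F$. Otherwise consider, for integers $k\ge1$,
\[
p_{jk}:=\frac1\pi\int_0^{2\pi}\cos(k\theta)\exp(\theta\xi_j)\,d\theta .
\]
This is the orthogonal projection of $L\oplus K$ onto $\ker(\xi_j^2+k^2)$, and only finitely many $p_{jk}$ are non-zero. Since $\cos(k\theta)$ has mean zero, $p_{jk}\in R$. So $e_0+p_{jk}$ is an orthogonal projection in $\cR$, and Lemma~\ref{lem:projection} gives
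\[
|p_{jk}F(v+w)-p_{jk}F(v+p_{jk}w)|\le C\Lambda(N)\delta\qquad(v+w\in B).
\]
On $p_{jk}L$ and $p_{jk}K$ the operator $\xi_j/k$ is an orthogonal complex structure, for which $\exp(\theta\xi_j)$ is multiplication by $e^{\mathrm ik\theta}$. Lemma~\ref{lem:scalar} therefore applies to each complex coordinate of $p_{jk}F$ on $V\oplus p_{jk}L$. It follows that $p_{jk}F(v+w)$ is within $C\Lambda(N)\delta$ of a linear function of $w$, uniformly on $B$.

The operator $T=\sum_{j,k}p_{jk}$ on $K$ is positive semidefinite with kernel $K^H$. So $1-e_0=T'T$ on $K$ for an operator $T'$ independent of $F$. Hence $(1-e_0)F(v+w)$ is within $C\Lambda(N)\delta$ of a linear function $A_0w$. Together with Lemma~\ref{lem:projection} for $e=e_0$, this proves \eqref{eq:F1}.

Let $\Phi(x)=\int_GgF_1(g^{-1}x)\,dg$. Averaging over $G$ does not increase norms and moves $F$ by at most $\delta$. Therefore $\|F-\Phi\|\le C\Lambda(N)\delta$.

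It remains to check that $\Phi\in\cS$. We have $\Phi(v+w)=\psi(v)+Aw$, where $A\colon W\to K$ is a linear intertwiner. It commutes with averaging over $G^\circ$, so its image lies in $Z$. Since $G^\circ$ fixes $V$ pointwise, integrating first over $G^\circ$ gives
\[
\psi(v)=\frac1{|G/G^\circ|}\sum_{g\in G/G^\circ}g\,\pr_UF(g^{-1}v).
\]
This finite sum belongs to $\Hom_G^{\mathrm{pl}}(V,U)$. Letting $\delta$ decrease to $\df(F)$ proves (1).

(2) Choose a unit vector $y\in K^G$. We take $F=f\,y$ with $f$ real-valued. For $\Phi\in\cS$, the function $\langle\Phi,y\rangle$ is constant on $W$. Hence
\begin{equation}\label{eq:lower}
\dist(F,\cS)\ge\tfrac12|f(w)-f(0)|\qquad(w\in W\cap B).
\end{equation}

If $L$ has a rotation plane, we use the classical approximation of a disc by regular polygons. The plane has finitely many $G$-translates $\Pi_1,\dots,\Pi_m$, all contained in $W$. Choose $n\ge3$ equally spaced unit vectors in each of them, and let $f(x)$ be the maximum of $\langle x,u\rangle$ over these $mn$ vectors $u$. Then $f$ has at most $mn$ pieces. The function $f_0(x)=\max_l|\pr_{\Pi_l}x|$ is $G$-invariant, and $\cos(\pi/n)f_0\le f\le f_0$. So $\df(F)\le5/n^2$, while \eqref{eq:lower} gives $\dist(F,\cS)\ge1/2$.

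In the other case we use a logarithmic cut-off. Let $u_1,\dots,u_d$ be an orthonormal basis of $W$ and put $\mu(x)=\max_l|\langle x,u_l\rangle|$. Define $\gamma\colon[0,\infty)\to\IR$ by $\gamma(2^{-k})=-k$ for $0\le k\le n$, affine between these points and constant on $[0,2^{-n}]$ and on $[1,\infty)$. Then $f=\gamma\circ\mu$ has at most $2d(n+2)$ pieces. We have $\mu(gx)\le\sqrt d\,\mu(x)$ for all $g\in G$, and $0\le t\gamma'(t)\le2$. So $\df(F)\le\log d$, while \eqref{eq:lower} with $w=u_1$ gives $\dist(F,\cS)\ge n/2$.

In both constructions we take $n$ as large as $N$ allows. The defect is positive by (1).
\end{proof}

\begin{remark}\label{rem:sharp}
Under the hypotheses of part (2), the best constant in part (1) has order exactly $N^2$ when $L$ has a rotation plane. Otherwise it lies between $cN$ and $CN\log^2(2N)$, and we leave this logarithmic gap open.

When $K^G=0$, the optimal exponent can depend on $K$. For $\IT$ acting on $L=\IC$ with weight one, the order is $N^2$ if $K$ has weight two, by Example~\ref{ex:circle}. It is at most $N$ if $K$ has weight one, by Lemma~\ref{lem:disc}(3).
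\end{remark}

For irreducible representations we obtain a stable version of the piecewise linear Schur lemma \cite[Corollary~2.7(2)]{Aie}.

\begin{corollary}
Let $L$ and $K$ be irreducible, and suppose that $G^\circ$ acts non-trivially on $L$. Then every $F\in\PL_N(L,K)$ is within $C\Lambda(N)\df(F)$ of an equivariant affine map. If $K$ is neither trivial nor isomorphic to $L$, then
\[
\df(F)\ge\frac{c\,\|F\|}{\Lambda(N)} .
\]
\end{corollary}

\begin{proof}
Here $V=0$, so $\cS=K^G\oplus\Hom_G(L,K)$ is a finite-dimensional space of affine maps. Under the last hypothesis it is zero by Schur's lemma. Apply Theorem~\ref{thm:main}(1).
\end{proof}

Finally, the rigidity extends from piecewise linear maps to all continuous equivariant maps that can be approximated quickly by piecewise linear ones.

\begin{corollary}\label{cor:approx}
Let $f\colon B\to K$ be continuous and $G$-equivariant. Then
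\[
\|f-F\|\ge\frac{c\,\dist(f,\cS)}{\Lambda(N)}\qquad\text{for every }F\in\PL_N(L,K),
\]
with $c$ independent of $f$. In particular, if
\[
\liminf_{N\to\infty}\Lambda(N)\dist\bigl(f,\PL_N(L,K)\bigr)=0,
\]
then $f(V\cap B)\subseteq U$, and $f(v+w)=f(v)+Aw$ on $B$ for some $A\in\Hom_G(W,Z)$.
\end{corollary}

\begin{proof}
Since $f$ is equivariant, $\df(F)\le2\|f-F\|$. Theorem~\ref{thm:main}(1) gives
\[
\dist(f,\cS)\le\bigl(1+2C\Lambda(N)\bigr)\|f-F\| .
\]
Under the last hypothesis, $f$ is therefore a uniform limit of elements of $\cS$. The asserted form passes to uniform limits.
\end{proof}

Theorem~\ref{thm:Aiello} is the special case of Corollary~\ref{cor:approx} in which $f(x)=F(rx)$, with $F\in\Hom_G^{\mathrm{pl}}(L,K)$ and $r>0$ arbitrary.

\end{document}
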